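# The Optimal Quantum Tilted Loss of High-Order Spin Glasses up to Nearly Linear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail-sensitive losses are meant to make variational circuits sample low energies more often. We determine how much they can achieve on the dense Gaussian Ising $k$-spin glass, for large fixed $k$. Consider any quantum algorithm on $n$ spins that accesses the cost only through $cn$ phase queries with polynomially bounded angles, where $c$ is a small constant. We prove that, at every fixed tilt, its instance-averaged tilted partition function exceeds that of a uniform guess by at most $e^{\varepsilon n}$. Here $\varepsilon$ tends to zero as $c\to0$ and $k\to\infty$. For QAOA with up to $cn/\log n$ layers and polynomially bounded angles trained on the instance, this determines the optimal tilted loss per spin at all negative tilts, up to $\varepsilon$. On typical instances, no such angles give the ground states probability above $2^{-n}e^{\varepsilon n}$.

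## Introduction.

Qiu, Lumbreras, Li and Rebentrost [1] proposed the Quantum Tilted Loss (QTL) as a common framework for expectation-value, CVaR [2] and Gibbs [3] objectives. A negative tilt rewards rare low-energy outcomes. Their experiments with QAOA [4] show that it can raise the probability of optimal bitstrings, and their analysis identifies shot noise as the obstacle to large tilts.

This raises a question that comes before estimation. If shots and training were free, how good could the tilted loss become? At constant tilt, QTL is governed by exponentially unlikely outcomes. The answer therefore fixes the exponent of the time needed to sample a good solution.

Existing results do not settle this. For random 8-SAT [5] and the Sherrington–Kirkpatrick model [6], the reported QAOA success exponents decrease with depth and are fitted by power laws. Overlap-gap arguments exclude near-optimal energies on dense $k$-spin models with even $k\ge4$, at constant depth [7] and at depth $o(\log\log n)$ [8]. On sparse instances they reach logarithmic depth [9, 10]. The concentration bounds behind them weaken with depth, so they give no depth-independent exponent. Recent bounds beyond light cones [11] concern noncommuting Hamiltonians rather than classical costs.

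We answer the question for the dense Gaussian $k$-spin glass with large fixed $k$. Angles are polynomially bounded throughout. Our contributions:

- **A bound at every tilt.** With a small linear number of cost queries and arbitrary quantum processing between them, the averaged tilted partition function improves on uniform guessing only by an arbitrarily small exponent.
- **The optimal loss of tilted-QAOA.** Up to depth $cn/\log n$, with angles optimized for the instance, the best QTL per spin is within $\varepsilon$ of the value given by the random energy model [12].
- **The shot cost of low energies.** Whatever loss or tilt schedule trains such a circuit, sampling energy $-En$ takes about $e^{nE^2/2}$ shots or more, and sampling a ground state takes about $2^n$ or more, up to factors $e^{\varepsilon n}$.

## Definition and properties.

The cost is the diagonal Hamiltonian
$$H(x)=n^{-(k-1)/2}\sum_{i_1,\dots,i_k=1}^n J_{i_1\dots i_k}x_{i_1}\cdots x_{i_k},\qquad x\in\{\pm1\}^n,$$
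with independent standard Gaussian couplings. Each $H(x)$ has variance $n$. Following [1], for $\gamma\ne0$ put
$$Z_\gamma(H,\rho)=\operatorname{Tr}(e^{\gamma H}\rho),\qquad L_\gamma(H,\rho)=\frac1\gamma\log Z_\gamma(H,\rho).$$

**Query algorithms.** A query register has finitely many basis states $|y,\alpha\rangle$, with $y\in\{\pm1\}^n$ and angle $|\alpha|\le n^A$. A *cost query* multiplies $|y,\alpha\rangle$ by $e^{i\alpha H(y)}$. An algorithm alternates cost queries with arbitrary instance-independent unitaries on a finite workspace, and then measures an $n$-qubit output register. We write $\rho_H$ for the state of that register and $P_x(H)=\langle x|\rho_H|x\rangle$. A QAOA cost layer is one query.

**Tilting is planting.** Define the planted cost
$$H_{\lambda,x}(y)=H(y)+\lambda n\,(\langle x,y\rangle/n)^k .$$
Weighting the Gaussian law by $e^{\lambda H(x)}$ shifts its mean, so
$$\mathbb E\,Z_\lambda(H,\rho_H)=e^{n\lambda^2/2}\sum_x\mathbb E\,P_x(H_{\lambda,x}).\tag{1}$$
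The sum equals one for an algorithm that ignores the cost. The gain in tilted partition function is thus exactly the gain over guessing in recovering a planted string.

## Main results: a random-guessing law at every tilt.

**Result 1: planted recovery.**

**Theorem 1.** *There are absolute constants $C,t_0>0$ with the following property. Fix $0<t\le t_0$, $k\ge t^{-8}$ and $A\ge1$, and let $n\ge n_0(t,k,A)$. Every algorithm with at most $tn/2$ cost queries, of angles at most $n^A$, satisfies for all $\lambda\ge0$*
$$\sum_x\mathbb E\,P_x(H_{\lambda,x})\le\exp\!\big[C\sqrt t\,\big(\lambda+\log\tfrac1t\big)\,n\big].$$

**Result 2: the tilted partition function.** Identity (1) and the symmetry $H\mapsto-H$ give the following.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every real $\gamma$,*
$$\frac1n\log\mathbb E\,Z_\gamma(H,\rho_H)\le\frac{\gamma^2}2+C\sqrt t\,\big(|\gamma|+\log\tfrac1t\big).$$

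A uniform guess gives exactly $\gamma^2/2$. With $t=k^{-1/8}$, the error at bounded tilt is $O(k^{-1/16}\log k)$. It does not grow with the number of queries in the stated range.

**Method.** A classical algorithm has a list of queried strings, and one can track the distance from the planted string to their span. A quantum algorithm can erase its queries. We replace that distance by an operator $T\in(0,1]$ on a quantum register holding the instance. It equals one initially and is small once the planted string has been found.

Without planting, $T$ is small for very few strings. The amplitude on small $T$ can arise only by crossing a threshold, and planting barely changes the exponent of the amplitude near that threshold. Together these facts prove Theorem 1.

Holding a random oracle in a quantum register follows Zhandry [13], and summing amplitude across a threshold follows the hybrid argument [14]. Bosonic descriptions of QAOA at fixed depth appear in [6]. Counting rank-one phases is the basis of the Fourier-rank method [15]. The new ingredients are the use of $T$ as a progress measure and the estimates of Lemmas 2–4 in the Supplemental material.

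## Application: tilted-QAOA with trained angles.

Let $B_1,\dots,B_p$ be instance-independent Hermitian mixers of norm at most $n^A$. They need not be local. Let $\rho(\theta)$ be the state
$$e^{-i\theta_{2p}B_p}e^{-i\theta_{2p-1}H}\cdots e^{-i\theta_2B_1}e^{-i\theta_1H}|+\rangle^{\otimes n},\qquad\theta\in[-n^A,n^A]^{2p}.$$
Put $\beta_c=\sqrt{2\log2}$ and
$$f(\beta)=\begin{cases}\beta/2,&0\le\beta\le\beta_c,\\ \beta_c-(\log2)/\beta,&\beta\ge\beta_c.\end{cases}$$

**Theorem 3.** *For every $\varepsilon>0$ and $A\ge1$ there are $k_0$ and $c>0$ with the following property. Fix $k\ge k_0$ and let $p\le cn/\log n$. With probability tending to one over $H$ as $n\to\infty$:*

1. *For all $\gamma<0$,*
$$\Big|\min_\theta\frac1nL_\gamma(H,\rho(\theta))+f(|\gamma|)\Big|\le\varepsilon.$$
*The same estimate holds for the untrained circuit $\theta=0$.*
2. *For all $\theta$ and all $0\le E\le\beta_c$, a shot from $\rho(\theta)$ has energy at most $-En$ with probability at most $e^{-n(E^2/2-\varepsilon)}$.*
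3. *For all $\theta$, a shot is a ground state with probability at most $2^{-n}e^{\varepsilon n}$.*

These bounds hold for all angles at once, so the optimizer may know the whole instance. A training loop that draws $S$ shots at adaptively chosen angles sees an energy at most $-En$ with probability at most $Se^{-n(E^2/2-\varepsilon)}$. The empirical QTL and the empirical CVaR are never below the best sample, so the same bound applies to them.

This remains informative for exponentially large $S$, far beyond the number of queries needed to learn $H$. Amplitude amplification of the trained circuit likewise needs $\Omega(2^{n/2}e^{-\varepsilon n/2})$ rounds to find a ground state with constant probability.

## Conclusion and outlook.

On high-order Gaussian spin glasses, removing the estimation cost of QTL would change little. Up to depth $cn/\log n$, the global optimum of the loss is within $\varepsilon n$ of its value on the uniform state. The ground-state exponent also stays near that of exhaustive search throughout this range.

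The hypotheses matter. We need large $k$ and have not optimized the constants. For $k=2$, QAOA approaches the ground-state energy [16], so the conclusion fails there. We make no claim about MaxCut, sparse instances, or algorithms that read the couplings to build mixers, warm starts or classical post-processing. The exact optimal tilted loss at a given $k$, and its behavior at superlinear depth, are not determined here.

---

# Supplemental material

In Sections A–D, $t$ is below a small absolute constant, $k\ge t^{-8}$, and $n$ is large. Set
$$\tau=t^3kn,\qquad\text{so that}\qquad n/\tau\le t^5,\quad k/\tau=1/(t^3n).$$
Constants in $O(\cdot)$ are absolute. A bound $\mathrm{poly}(n)$ may depend on $t,k,A$, but not on $\lambda$, $x$ or the algorithm. Operators on the instance act as the identity on the algorithm's registers.

## A. The exploration operator

Write $H(y)=\sqrt n\,\langle g,(y/\sqrt n)^{\otimes k}\rangle$, where $g$ is a standard Gaussian vector in $\mathrm{Sym}^k\mathbb R^n$. The Hermite expansion identifies $L^2(g)$ with the Fock space
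$$\mathcal F=\bigoplus_{b\ge0}\mathcal F_b,\qquad\mathcal F_b=\mathrm{Sym}^b(\mathrm{Sym}^k\mathbb C^n)\subset(\mathbb C^n)^{\otimes kb}.$$
We call the factors $\mathbb C^n$ *legs*. The number operator $N$ equals $b$ on $\mathcal F_b$.

For a real $k$-tensor $h$, let $a(h)$ be differentiation along its symmetrization. On $\mathcal F_b$ this is $\sqrt b$ times the contraction of the last $k$ legs with $h$. Multiplication by $\langle g,h\rangle$ equals $a(h)+a(h)^*$.

On any number of legs, let $E_{ij}$ be the sum of $|i\rangle\langle j|$ over the legs. Adjoin a *probe* space $\mathbb C^n$ and define
$$\mathsf C=\sum_{i,j}|i\rangle\langle j|\otimes E_{ij}=\sum_rK_r^*K_r\ge0,\qquad R=\frac{\tau}{\tau+\mathsf C}.$$
Here $K_r$ contracts the probe with leg $r$. On $\mathbb C^n\otimes\mathcal F_b$, put $\mathsf A=\sqrt b\,K_{kb}$. The symmetries of $\mathcal F_b$ act transitively on the legs, so
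$$\langle\Theta,\mathsf C\Theta\rangle=k\|\mathsf A\Theta\|^2.\tag{2}$$
In the variable $g$, the operator $\mathsf A$ is a first-order differential operator. Its component $I\in[n]^{k-1}$ is $\sum_ja(e_I\otimes e_j)\Theta_j$.

Let $U\in U(n)$ act by $U$ on each leg and by $\bar U$ on the probe. The maps $K_r,\mathsf C,R$ are then equivariant. For a unit vector $z\in\mathbb C^n$, define the operator on legs
$$T_z=\langle\bar z|R|\bar z\rangle,\qquad0<T_z\le1.$$
For a fixed string $x$, write
$$u=x/\sqrt n,\qquad T=T_u,\qquad a=a(u^{\otimes k}),\qquad q=a+a^*.$$

We use the standard representation theory of $U(n)$: Schur–Weyl duality, Pieri's rule, Weyl's dimension formula, and the branching rule. The branching rule says that the irreducible representation $V_\mu$ restricts to $U(n-1)$ as the multiplicity-free sum of the $V_\nu$ with
$$\mu_1\ge\nu_1\ge\mu_2\ge\dots\ge\nu_{n-1}\ge\mu_n.$$
Take $U(n-1)$ to be the stabilizer of $u$, and call the joint isotypic subspace the *sector* $(\mu,\nu)$. Put
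$$\ell_i=\mu_i+n-i,\qquad m_i=\nu_i+n-i\ \ (i<n),\qquad m_n=0.$$
On the legs together with one new leg, define $\mathsf X=n+\sum_{i,j}E_{ij}\otimes|j\rangle\langle i|$.

The next lemma is a form of the classical characteristic identities [17].

**Lemma 1.** *The operator $\mathsf C$ equals $\ell_i$ on $V_{\mu-e_i}\subset\overline{\mathbb C^n}\otimes V_\mu$. The operator $\mathsf X$ equals $\ell_i+1$ on $V_{\mu+e_i}\subset V_\mu\otimes\mathbb C^n$. On the sector $(\mu,\nu)$,*
$$T=T(\mu,\nu):=\prod_{i=1}^n\frac{\tau+m_i}{\tau+\ell_i},\tag{3}$$
$$\Big\langle u\Big|\frac{\tau}{\tau+\mathsf X}\Big|u\Big\rangle=\prod_{i=1}^n\frac{\tau+m_i}{\tau+\ell_i+1}\ \ge\ \frac{\tau}{\tau+n}\,T(\mu,\nu).\tag{4}$$

*Proof.* The Casimir $\sum E_{ij}E_{ji}$ equals $\sum_i\mu_i(\mu_i+n+1-2i)$ on $V_\mu$. Expanding it on the two tensor products gives the stated eigenvalues.

Restrict $\mathsf C$ to the multiplicity space of $V_\nu$ in $\overline{\mathbb C^n}\otimes V_\mu$. One unit vector of this space corresponds to $u\otimes V_\nu$. Its orthogonal complement has the probe in $u^\perp$. The compression of $\mathsf C$ to that complement is the analogous operator for $U(n-1)$. It has eigenvalue $m_j$ on the copy of $V_\nu$ in $\overline{\mathbb C^{n-1}}\otimes V_{\nu+e_j}$.

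Cramer's rule expresses $\langle u|(\tau+\mathsf C)^{-1}|u\rangle$ as the ratio of the two determinants. For $i<n$, the eigenvalues $\ell_i$ and $m_i$ are absent exactly when $\nu_i=\mu_i$. They are then equal and may be inserted in the ratio. This proves (3).

For $\mathsf X$, the compression has eigenvalue $m_j$ on the copy of $V_\nu$ in $V_{\nu-e_j}\otimes\mathbb C^{n-1}$. The absent pairs are those with $m_j=\ell_{j+1}+1$. This proves the identity in (4). The inequality follows from $\ell_i\ge n-i$ by telescoping. ∎

Thus $T$ commutes with $N$ and equals one on constants. Contracting a leg with $u$ removes a box from $\mu$ and preserves $\nu$. Contracting it with a vector in $u^\perp$ removes a box from each. By (3):

**(P)** The operator $a$ never decreases the eigenvalue of $T$. Every $a(h)$ and $a(h)^*$ changes it by a factor between $e^{-k/\tau}$ and $e^{k/\tau}$.

## B. Few strings are explored

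**Lemma 2.** *Let $\Psi(g)$ be the state of an algorithm after at most $d=\lfloor tn\rfloor$ queries, viewed as a unit vector in $\mathcal F$ tensored with the workspace. Then*
$$\sum_x\big\|\mathbf 1[T_{x/\sqrt n}\le3t]\,\Psi\big\|^2\le e^{O(\sqrt t\log(1/t))\,n}.$$

*Proof.* Each amplitude is a linear combination of functions $e^{i\langle g,h\rangle}$ with $h\in V^{\otimes k}$, where $V$ is spanned by at most $d$ strings. The degree-$b$ part of such a function is a multiple of $h^{\otimes b}\in V^{\otimes kb}$. By Schur–Weyl duality, $\Psi$ involves only diagrams $\mu$ with at most $d$ rows.

*Average over the sphere.* Let $z$ be uniform on the complex unit sphere. By Schur's lemma, $\mathbb E_z\mathbf 1[T_z\le r]$ acts on $V_\mu$ as the scalar $\Pr[T(\mu,\nu)\le r]$. Here $\nu$ has probability
$$\dim V_\nu/\dim V_\mu=(n-1)!\,\Delta(m_1,\dots,m_{n-1})/\Delta(\ell),$$
and $\Delta$ is the Vandermonde product.

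The eigenvalues $y_i$ of the compression of $\operatorname{diag}(\ell)$ to $z^\perp$ have density $(n-1)!\,\Delta(y)/\Delta(\ell)$ on $\ell_{i+1}<y_i<\ell_i$ [18]. The integral of $\Delta$ over $\prod_{i<n}(m_i-1,m_i]$ is $\Delta(m_1,\dots,m_{n-1})$, because $\int_{m-1}^my^j\,dy$ is monic of degree $j$ in $m$. We can therefore couple the two laws by $m_i=\lceil y_i\rceil$. Cramer's rule gives
$$T(\mu,\nu)\ge\tau\,\frac{\prod_{i<n}(\tau+y_i)}{\prod_{i\le n}(\tau+\ell_i)}=\sum_i\frac{\tau|z_i|^2}{\tau+\ell_i}\ge\frac\tau{\tau+n}\sum_{i>d}|z_i|^2.$$
The last sum has law $\mathrm{Beta}(n-d,d)$, that of the $(n-d)$-th smallest of $n-1$ uniform variables. A union bound shows that, on diagrams with at most $d$ rows,
$$\mathbb E_z\mathbf 1[T_z\le r]\le\binom nd\big(r(1+n/\tau)\big)^{n-d}.\tag{5}$$

*Passage to the cube.* Put $\eta=\sqrt t$ and $r=\eta+4t$. The cap $\{z:|\langle z,u\rangle|^2\ge1-\eta\}$ has measure $\eta^{n-1}$. The average of $|\bar z\rangle\langle\bar z|$ over it is at most $uu^{\mathsf T}+\frac{\eta}{n-1}(1-uu^{\mathsf T})$. Hence the average of $T_z$ is at most $T_u+\eta$.

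Let $Q_u$ be the cap average of $\mathbf 1[T_z\le r]$. Then $Q_u\ge0$ and $Q_u\ge1-(T_u+\eta)/r$. Also $Q_u$ preserves $\mu$ and commutes with $U(n-1)$, so it commutes with $T_u$. It follows that
$$\mathbf 1[T_u\le3t]\le(r/t)\,Q_u.$$

Two strings whose caps intersect have normalized overlap at least $1-2\eta$ in absolute value. Each $z$ therefore lies in at most $2\sum_{j\le\eta n}\binom nj$ caps. By (5), the sum in the lemma is at most
$$\frac{2r}t\sum_{j\le\eta n}\binom nj\cdot\eta^{1-n}\binom nd\big(r(1+t^5)\big)^{n-d}.$$
Since $r/\eta=1+4\sqrt t$ and $d\le tn$, this is $e^{O(\sqrt t\log(1/t))n}$. ∎

## C. Response to planting near the threshold

We localize near $T=t$ with the weight
$$w(r)=(r/t)^ne^{n(1-r/t)}.$$
It increases on $[0,t]$, equals one at $t$, and then decreases.

**Lemma 3.** *Suppose $\|\Psi(g)\|=1$ for all $g$, and $\Psi$ is in the domain of $N$. Then $\Phi=w(T)\Psi$ satisfies*
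$$\langle\Phi,q\Phi\rangle\le11\,t^{3/2}\sqrt n\,\langle\Phi,T^{-1}\Phi\rangle+e^{-20n}.$$

*Proof.* Put $v(r)=w(r)/r$ and $\Theta=R\,(u\otimes v(T)\Psi)$. The component of $\Theta$ along the probe vector $u$ is $\Phi$. By (2),
$$\|\Theta\|^2+\frac k\tau\|\mathsf A\Theta\|^2=\langle\Phi,T^{-1}\Phi\rangle.\tag{6}$$

Let $M_{ij}(g)=\langle g,u^{\otimes(k-2)}\otimes e_i\otimes e_j\rangle$ act on the probe, and write $M=q\,uu^{\mathsf T}+M_\perp$. The annihilation part of $M$ is $\mathsf A$ followed by contraction of $k-2$ legs with $u$. The creation part is its adjoint. Thus (6) gives
$$|\langle\Theta,M\Theta\rangle|\le2\|\Theta\|\,\|\mathsf A\Theta\|\le\sqrt{\tau/k}\,\langle\Phi,T^{-1}\Phi\rangle,$$
and consequently
$$\langle\Phi,q\Phi\rangle\le t^{3/2}\sqrt n\,\langle\Phi,T^{-1}\Phi\rangle+\mathbb E\big[\|M_\perp(g)\|\,\|\Theta(g)\|^2\big].\tag{7}$$

For a real unit vector $z$ at angle $\alpha$ to $u$, we have $z^{\mathsf T}M_\perp z=\langle g,h_z\rangle$, where $h_z$ is symmetric and
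$$\|h_z\|^2=\frac{4\cos^2\alpha\sin^2\alpha}k+\frac{\sin^4\alpha}{\binom k2}\le\frac2k.$$
So $Y=\sqrt{k/2}\,\|M_\perp\|$ is a $1$-Lipschitz function of $g$. A $1/4$-net bounds $Y$ by twice the maximum of $2\cdot9^n$ centered Gaussians of variance at most one. With $\delta^2=\tau/(2k)=t^3n/2$, this gives $\mathbb Ee^{2\delta Y}\le2\cdot9^ne^{8\delta^2}$.

We transfer this bound to $\Theta$ by the Combes–Thomas argument [19]. Let $\varphi(g)$ be bounded and $\delta$-Lipschitz. Both $R$ and $e^{\pm\varphi}$ preserve the Gaussian Sobolev space, which is the domain of $N^{1/2}$. For $\Xi$ in that space, put $\Xi'=R\Xi$. The product rule gives
$$\operatorname{Re}\langle\mathsf A(e^{2\varphi}\Xi'),\mathsf A\Xi'\rangle\ge\|e^\varphi\mathsf A\Xi'\|^2-2\delta\|e^\varphi\Xi'\|\,\|e^\varphi\mathsf A\Xi'\|\ge-\delta^2\|e^\varphi\Xi'\|^2.$$
Pairing $(\tau+\mathsf C)\Xi'=\tau\Xi$ with $e^{2\varphi}\Xi'$ now yields
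$$(\tau-k\delta^2)\|e^\varphi\Xi'\|\le\tau\|e^\varphi\Xi\|.$$
Hence $e^\varphi Re^{-\varphi}$ and $e^\varphi Te^{-\varphi}$ have norm at most $2$. From the power series of $v$,
$$\|e^\varphi v(T)e^{-\varphi}\|\le(2e/t)^ne^{2n/t}\le e^{3n/t}.$$
Let $\varphi$ increase to $\delta Y$, and use $\|\Psi(g)\|=1$. We obtain
$$\mathbb E\big[e^{2\delta Y}\|\Theta(g)\|^2\big]\le4e^{6n/t}\,\mathbb Ee^{2\delta Y}\le e^{8n/t}.$$

Put $Y_0=5n/(t\delta)$ and use $Y\le Y_0+e^{2\delta(Y-Y_0)}/(2\delta)$. The last term of (7) is then at most
$$\sqrt{2/k}\,Y_0\|\Theta\|^2+e^{-2n/t}\le10\,t^{3/2}\sqrt n\,\|\Theta\|^2+e^{-20n}.$$
Equation (6) completes the proof. ∎

Put $t_-=t(1-t^3)$.

**Lemma 4.** *If $\Psi$ is in the domain of $N$ and is supported on $T\ge t_-$, then*
$$\|[w(T),a]\Psi\|\le O(\sqrt{tn})\,\|w(T)\Psi\|.$$

*Proof.* Different degrees have orthogonal images, so assume $\Psi$ has degree $b$. Put $\Xi=w(T)\Psi$.

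Consider the block of $a$ from eigenvalue $r$ of $T$ to eigenvalue $r'\ge r$, and set $D=1-r/r'$. The vector $[w(T),a]\Psi$ is obtained from $a\Xi$ by multiplying each block by
$$\frac{w(r')}{w(r)}-1=D\,G(r',D),$$
where
$$G(r',D)=\frac{e^\chi-1}D,\qquad\chi=-n\log(1-D)-\frac{nDr'}t.$$
The singularity at $D=0$ is removable.

*The factor $D$.* Commuting the $k$ contractions in $a$ past $E_{ij}$ gives
$$a\mathsf C-\mathsf Ca=k\,|u\rangle\,\langle u|^{\otimes(k-1)}\mathsf A,$$
where the bras contract the last $k-1$ legs and the ket is the new probe. The resolvent identity then gives
$$(a-T^{-1}aT)\,\Xi=\frac k\tau\,\langle u|^{\otimes(k-1)}\mathsf AR\,(u\otimes\Xi).\tag{8}$$
The left side multiplies each block of $a$ by $D$.

*The factor $G$.* Test against a unit vector $\Phi$ of degree $b-1$. By (P), we may take $\Phi$ supported on $T\ge t_-$. Measure its sector $(\mu^0,\nu)$. Then append $k-1$ legs in the state $u$, measuring the $U(n)$ diagram after each one. The diagram measurements commute with each other and with the total $U(n-1)$ action. This gives an orthogonal decomposition
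$$\Phi\otimes u^{\otimes(k-1)}=\sum_\omega\Phi_\omega,\qquad\omega=(\nu;\mu^0,\dots,\mu^{k-1}),$$
in which $\omega$ has probability $\|\Phi_\omega\|^2$.

By (3), step $j$ multiplies $T$ by $1-\zeta_j/\tau$, where $\zeta_j\in[0,1]$ is the measured value of $\tau/(\tau+\mathsf X)$. Put
$$r_\omega=T(\mu^0,\nu),\qquad D_\omega=1-\prod_{j=1}^{k-1}(1-\zeta_j/\tau)\le k/\tau.$$
Throughout this process $T\ge t/2$. By (4), each $\zeta_j$ has conditional mean at least $t/4$. So $e^{-\zeta_j}\le1-\zeta_j/2$ has conditional mean at most $e^{-t/8}$. Since $D_\omega\ge\sum_j\zeta_j/(2\tau)$, Markov's inequality gives
$$\Pr\big[D_\omega<kt/(32\tau)\big]\le2e^{-kt/16}.\tag{9}$$

Decompose $u\otimes\Xi$ by the sector $(\mu,\nu)$ of $\Xi$ and by the eigenvalue $\zeta=\tau/(\tau+\ell_i)$ of $R$. By equivariance, the image of such a component under $\mathsf A$ can overlap $\Phi_\omega$ only if the two values of $\nu$ agree and $\mu^{k-1}=\mu-e_i$. In that case (3) gives
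$$r'=r_\omega,\qquad D=D_\omega+(1-D_\omega)\zeta/\tau.$$
With these substitutions, expand $G=\sum_{j\ge0}G_j(\omega)\zeta^j$. The coefficients are real. Equation (8) becomes
$$\langle\Phi,[w(T),a]\Psi\rangle=\frac k\tau\sum_{j\ge0}\Big\langle\sum_\omega G_j(\omega)\Phi_\omega,\ \mathsf AR^{j+1}(u\otimes\Xi)\Big\rangle.\tag{10}$$

*Bounding the coefficients.* Let $\zeta$ be complex with $|\zeta|\le2$. Then $|D|\le(k+2)/\tau$ and
$$\chi=-nD(r_\omega/t-1)+O(n|D|^2).$$
Since $-t^3\le r_\omega/t-1\le1/t$, we have
$$\operatorname{Re}\chi\le\frac{nkt^3}\tau+\frac{2n}{t\tau}+o(1)\le2,\qquad|\chi|\le\frac{2n|D|}t.$$
Thus $|G|=O(\min\{n/t,\,1/|D|\})$. Outside the event in (9), $|D|\ge kt/(64\tau)$, and so $|G|=O(t^2n)$. Cauchy's estimate and orthogonality give
$$\Big\|\sum_\omega G_j(\omega)\Phi_\omega\Big\|=2^{-j}\,O\Big(t^2n+\frac nte^{-kt/32}\Big)=2^{-j}\,O(t^2n).$$
By (2), $\|\mathsf AR^{j+1}\|\le\sqrt{\tau/k}$. The absolute value of (10) is therefore at most
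$$O\big(t^2n\sqrt{k/\tau}\big)\|\Xi\|=O(\sqrt{tn})\|\Xi\|.\qquad∎$$

## D. Proof of Theorem 1

Let the algorithm make $p\le tn/2$ queries. Run query $j$ continuously during the time interval $[j-1,j]$, and apply the other unitaries at integer times. Let $\psi_s(g)$ be the state at time $s$. For fixed $x$, the planted state is
$$\Psi_{\lambda,s}(g)=\psi_s(g+\lambda\sqrt n\,u^{\otimes k}),\qquad\partial_\lambda\Psi_{\lambda,s}=\sqrt n\,a\Psi_{\lambda,s}.$$

**Step 1: the degree is polynomial.** Suppose the angles are at most $\Gamma=\mathrm{poly}(n)$. The gradient of one query is an operator of norm at most $\Gamma\sqrt n$ from the workspace to the workspace tensored with $\mathrm{Sym}^k\mathbb C^n$. By Leibniz's rule,
$$\langle N(N-1)\cdots(N-j+1)\rangle=\mathbb E\|\nabla^j\Psi_{\lambda,s}\|^2\le(p^2\Gamma^2n)^j.$$
Hence $\langle2^N\rangle\le e^{p^2\Gamma^2n}$. There is thus a cutoff $b_*=\mathrm{poly}(n)$ with
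$$\|(N+1)^{1/2}\,\mathbf 1[N>b_*]\Psi_{\lambda,s}\|\le e^{-10n}.\tag{11}$$

**Step 2: a correct output can be made to have small $T$.** Append one query, with angle $\xi/\sqrt n$, on the output string. On the branch with output $x$, it acts as $e^{i\xi q}$ up to a constant phase. This operator preserves $\nu$.

A state with $N\le b_*$ has $|\nu|\le kb_*$. In any sector with $|\nu|\le kb_*$ and $T\ge t$, formula (3) gives $\mu_1\le(\tau+n+kb_*)/t$. Interlacing gives $|\mu|\le\mu_1+|\nu|$. So $N\le b'$ in these sectors, for some $b'=\mathrm{poly}(n)$ with $b'\ge b_*$.

Since $[a,e^{i\xi q}]=i\xi e^{i\xi q}$,
$$\big\|\mathbf 1[N\le b']\,e^{i\xi q}\,\mathbf 1[N\le b_*]\big\|\le2\sqrt{b'+1}/\xi.$$
Choose $\xi=4\sqrt{b'+1}$. With $\Pi=\mathbf 1[T<t]$, we obtain
$$\big(\mathbb E\,P_x(H_{\lambda,x})\big)^{1/2}\le2\|\Pi\Psi_{\lambda,p+1}\|+2e^{-10n}.\tag{12}$$
The extended algorithm still has polynomial angles, so (11) holds for it with a larger polynomial cutoff.

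**Step 3: amplitude must cross the threshold.** Define
$$W_x(\lambda)=\int_0^{p+1}\|w(T)\Psi_{\lambda,s}\|^2\,ds.$$
Initially $\Pi\Psi=0$, and the instance-independent unitaries commute with $\Pi$. On a query label $(y,\alpha)$, the generator is $\alpha\sqrt n\,(a(h)+a(h)^*)$ plus a scalar, where $\|h\|=1$.

By (P), this generator connects the range of $\Pi$ to its complement only through $\Pi'=\mathbf 1[t\le T\le te^{k/\tau}]$. Therefore, for almost every $s$,
$$\frac{d}{ds}\|\Pi\Psi_{\lambda,s}\|\le\mathrm{poly}(n)\,\|(N+1)^{1/2}\,\Pi'\Psi_{\lambda,s}\|.$$
For large $n$ we have $w\ge1/2$ on this window. Integrating and using (11) gives, for all $s$,
$$\|\Pi\Psi_{\lambda,s}\|^2\le\mathrm{poly}(n)\,\big(W_x(\lambda)+e^{-20n}\big).\tag{13}$$

**Step 4: planting changes $W_x$ slowly.** Write $\Psi=\Psi_{\lambda,s}$ and $\Phi=w(T)\Psi$. Then
$$W_x'(\lambda)=\sqrt n\int_0^{p+1}\Big(\langle\Phi,q\Phi\rangle+2\operatorname{Re}\langle\Phi,[w(T),a]\Psi\rangle\Big)ds.$$
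Let $\Pi_-=\mathbf 1[T<t_-]\le\Pi$. On $(0,t_-e^{k/\tau}]$, both $w(r)$ and $w(r)/r$ are at most $e^{-\kappa n}$, for some $\kappa=\kappa(t)>0$. Hence
$$\langle\Phi,T^{-1}\Phi\rangle\le\frac2t\|\Phi\|^2+e^{-\kappa n}\|\Pi_-\Psi\|^2.$$
Lemma 4 and (P) give
$$\|[w(T),a]\Psi\|\le O(\sqrt{tn})\|\Phi\|+2e^{-\kappa n}\|N^{1/2}\Pi_-\Psi\|.$$
By (11) and (13), both $\|\Pi_-\Psi\|^2$ and $\|N^{1/2}\Pi_-\Psi\|^2$ are at most $\mathrm{poly}(n)(W_x+e^{-20n})$. The factor $e^{-\kappa n}$ absorbs these polynomials. Together with Lemma 3, this gives
$$W_x'\le O(\sqrt t\,n)\,\big(W_x+e^{-19n}\big).$$
Integrating in $\lambda$,
$$W_x(\lambda)+e^{-19n}\le e^{O(\sqrt t)\lambda n}\big(W_x(0)+e^{-19n}\big).\tag{14}$$

**Step 5: summing over strings.** At $\lambda=0$ the state does not depend on $x$, and it uses at most $p+1\le\lfloor tn\rfloor$ queries. Also $w(r)^2\le(9e^{-4})^n\le2^{-n}$ for $r\ge3t$. Lemma 2 therefore gives
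$$\sum_xW_x(0)\le(p+1)\big(e^{O(\sqrt t\log(1/t))n}+1\big).$$
Combine this with (12)–(14). The additive errors remain negligible after summing over $2^n$ strings, and the polynomial factors are absorbed for large $n$. This proves Theorem 1. ∎

## E. Proof of Theorem 3

Write $Z(\beta,\theta)=Z_{-\beta}(H,\rho(\theta))$, and fix a small $\varepsilon'>0$. A union bound gives $\|H\|\le(\beta_c+\varepsilon')n\le2n$ with probability tending to one. We work on this event.

**Reduction to a fixed grid of angles.** For $0<\beta\le\beta_c$, we have $e^{-4n}\le Z\le e^{4n}$. Define on $\mathbb R^{2p}$
$$F(\theta)=Z(\beta,\theta)\prod_j\operatorname{sinc}^{20n}(\theta_j/n^{A+2}),\qquad\operatorname{sinc}r=\frac{\sin r}r.$$
The product is at least $1/2$ on the permitted box of angles. If some $|\theta_j|\ge2n^{A+2}$, then $F\le e^{4n}2^{-20n}<e^{-4n}/4$.

In each variable, $F$ is bounded on the real line and is entire of exponential type at most $\Omega=5n^A$. Bernstein's inequality gives $|\partial_jF|\le\Omega\sup F$. The grid of spacing $1/(2p\Omega)$ therefore contains a point where
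$$Z\ge F\ge\tfrac12\sup F\ge\tfrac14\max_{\theta\in[-n^A,n^A]^{2p}}Z(\beta,\theta).$$
That point lies in $[-2n^{A+2},2n^{A+2}]^{2p}$. The grid there is independent of $H$ and has $n^{O(Ap)}$ points. For small $c$, this is at most $e^{\varepsilon'n}$.

**Upper bound on $Z$.** Choose $t$ so that the error in Theorem 2 is at most $\varepsilon'$ for $|\gamma|\le2$, and take $k\ge t^{-8}$. Apply Theorem 2 at each grid point, with angle bound $n^{A+3}$. For each fixed $\beta\le\beta_c$, Markov's inequality gives, with probability tending to one,
$$\max_\theta Z(\beta,\theta)\le e^{n(\beta^2/2+3\varepsilon')}.\tag{15}$$
For $\beta>\beta_c$, use $Z(\beta,\theta)\le Z(\beta_c,\theta)\,e^{(\beta-\beta_c)\|H\|}$. In both cases,
$$\max_\theta\frac{\log Z(\beta,\theta)}{\beta n}\le f(\beta)+\varepsilon'+\frac{3\varepsilon'}\beta.\tag{16}$$

**Lower bound at $\theta=0$.** This is the standard second-moment argument (see [20]). Fix $0<E\le\beta_c-\varepsilon'$, and let $\mathcal N$ count the strings with $H\le-En$. Then $\mathbb E\mathcal N=2^ne^{-nE^2/2+o(n)}$.

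Two strings with overlap $r$ are both counted with probability at most $e^{-nE^2/(1+|r|^k)}$. There are at most $4^ne^{-nI(r)}$ such pairs, where
$$I(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r).$$
For $k$ large in terms of $\varepsilon'$, we have $E^2|r|^k/(1+|r|^k)\le I(r)$ for all $r$. Near $|r|=1$ this follows from $I(r)\ge E^2/2$, and elsewhere from $I(r)\ge r^2/2$. Thus $\mathbb E\mathcal N^2\le e^{o(n)}(\mathbb E\mathcal N)^2$.

By the Paley–Zygmund inequality, for fixed $\beta$,
$$\frac1n\log Z(\beta,0)\ge\beta E-E^2/2-o(1)$$
holds with probability at least $e^{-o(n)}$. The function $\log Z(\beta,0)$ is $\beta\sqrt n$-Lipschitz in $g$. Gaussian concentration therefore raises this probability to $1-o(1)$. Taking $E=\min\{\beta,\beta_c-\varepsilon'\}$ gives
$$\frac{\log Z(\beta,0)}{\beta n}\ge f(\beta)-\varepsilon'-o(1).\tag{17}$$

**All tilts at once.** The function $\beta\mapsto\log Z(\beta,\theta)/(\beta n)$ is nondecreasing. It is at most $\beta_c+\varepsilon'$, and at $\theta=0$ its limit as $\beta\to0$ tends to zero in probability. The function $f$ is continuous and nondecreasing on $[0,\infty]$.

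Choose finitely many positive values of $\beta$ that divide the range of $f$ into intervals of length at most $\varepsilon/2$. Then choose $\varepsilon'$ small enough for these values. Equations (16) and (17) at these points, together with monotonicity, prove part 1.

Finally, apply part 1 with $\varepsilon/4$ in place of $\varepsilon$. The bound $\Pr[H\le-En]\le e^{-E^2n}Z(E,\theta)$ proves part 2, with error at most $\varepsilon/3$ in the exponent. Letting $\gamma\to-\infty$ in part 1 shows that the ground energy is at most $-(\beta_c-\varepsilon/4)n$. The tail bound at $E=\beta_c-\varepsilon/4$ then proves part 3. ∎
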